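# LEARNING GAUSSIAN GRAPHICAL MODELS FROM ALL INITIAL STATES AT ONCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known algorithms for learning a Gaussian graphical model from one Glauber trajectory succeed with high probability from each initial state. We ask for an algorithm that, with high probability over the clocks and update noises, succeeds from all initial states at once. For $d$ variables, maximum degree $k$, and any fixed minimum edge strength $\alpha\le1/5$, we show that the optimal observation time is $\widetilde\Theta(\min\{k^3,d\})$ and that it is attained in polynomial time. With the usual order of quantifiers, time $\widetilde O(k)$ is known to suffice. For the lower bound, we choose an initial state that makes two models with different graphs produce exactly the same trajectory. The upper bounds come from a test on the alternating pattern $i,j,i,j$ and a new analysis of ordinary least squares.

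## 1 INTRODUCTION

A Gaussian graphical model (GGM) is a distribution $\mathcal N(0,\Theta^{-1})$ on $\mathbb R^d$. Its graph joins $i\ne j$ when $\Theta_{ij}\ne0$. The model is $(\alpha,k)$-sparse if all degrees are at most $k$ and every edge satisfies $|\Theta_{ij}|\ge\alpha\sqrt{\Theta_{ii}\Theta_{jj}}$. In Glauber dynamics, each coordinate $u$ has an independent rate-one Poisson clock. When the clock rings,

$$x_u\leftarrow-\sum_{v\ne u}\frac{\Theta_{uv}}{\Theta_{uu}}x_v+\Theta_{uu}^{-1/2}\xi,\qquad \xi\sim\mathcal N(0,1).\tag{1}$$

We call the clocks $\sigma$ together with the independent innovations $\xi$ the *seed* $\omega=(\sigma,\xi)$. The model, the initial state $z$, and the seed determine the trajectory $\mathcal X(\Theta,z,\omega)$. It consists of $z$ and the times, labels, and values of all updates up to time $T$.

Recent work recovers the graph from such a trajectory without waiting for mixing (Shen et al., 2026; Tirukkonda & Dasarathy, 2026; Anonymous, 2026). The last of these papers, our starting point, needs time $\widetilde O(\min\{k^2,d\}\alpha^{-2})$ with polynomial computation and $\widetilde O(k\alpha^{-2})$ with exhaustive search. Its bounds do not depend on $z$ at all. One assumption on $z$ remains: it must be independent of the seed.

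This assumption can fail. The seed of a simulation may be public, or several starts may be run with common random numbers and one of them reported. Since the size of $z$ costs nothing, one might expect that dependence on the seed costs little. Whoever chooses $z$ acts only once, the choice is shown to the learner, and every later update obeys (1) with untouched noise.

> *Problem* 1 (Simultaneous structure learning). How long must the trajectory be observed if, for every $(\alpha,k)$-sparse $\Theta$, there is to be one event of seeds, of probability at least $1-\delta$, on which the algorithm recovers the graph from every $z\in\mathbb R^d$?

An algorithm with this property *learns simultaneously*. It remains correct however $z$ depends on $\omega$. Write $T_{\rm all}(d,k,\alpha)$ for the infimum of the sufficient observation times at $\delta=1/4$.

### 1.1 Results

The algorithms receive $k,\alpha,\delta$ and the trajectory. The symbols $\widetilde O$, $\widetilde\Omega$, $\widetilde\Theta$ hide factors polylogarithmic in $d$, $1/\alpha$, and $1/\delta$.

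**Theorem 1.1** (Lower bound). *There are universal constants $c,m_0>0$ with the following property. Let $\alpha\le1/5$, $m=\min\{k^3,d\}\ge m_0$, and*
$$T\le c\,m/\log^{11}m.$$
*Then there are $(\alpha,k)$-sparse precision matrices $\Theta,\Theta'\succeq I/4$ with unit diagonal, whose graphs differ in one edge, and a joint law of $(z,\omega,\omega')$ under which $\omega$ and $\omega'$ each have the law of a seed and*
$$\mathbb P\{\mathcal X(\Theta,z,\omega)=\mathcal X(\Theta',z,\omega')\}\ge0.99.$$

Every algorithm, even one with private randomness, therefore fails with probability at least $0.49$ on one of the two models. The next theorem shows that the exponent three is correct.

**Theorem 1.2** (Local structure learning). *A deterministic polynomial-time algorithm learns simultaneously in time*
$$T=O\big(\min\{k^3\alpha^{-10},\,k^4\alpha^{-6}\}\log(d/\delta)\big).$$
*With $d^{O(k)}\operatorname{poly}(T)$ computation, time $O(\min\{k^4\alpha^{-4},k^5\alpha^{-2}\}\log(d/\delta))$ suffices.*

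By Theorem 1.1, the local and subset-selection bounds of Anonymous (2026) cannot hold simultaneously. Their bound for ordinary least squares (OLS) does.

**Theorem 1.3** (Least-squares structure learning). *Nodewise OLS learns simultaneously, with polynomial computation, in time*
$$T=O\Big(d\alpha^{-2}\log\frac{2d}{\alpha\delta}\Big).$$

**Corollary 1.4** (Optimal observation time). *For every fixed $\alpha\le1/5$,*
$$T_{\rm all}(d,k,\alpha)=\widetilde\Theta(\min\{k^3,d\}),$$
*and this rate is attained in polynomial time.*

In particular, sparsity stops helping once $k\ge d^{1/3}$. For fixed $k$, the last bound in Theorem 1.2 matches the $\Omega(\alpha^{-2}\log d)$ lower bound of Shen et al. (2026).

We do not determine the rate when $k$ and $1/\alpha$ grow together. The initial state in Theorem 1.1 can be very large, and we do not address the problem with a bound on $\|z\|$.

**Ideas behind the proofs.** Two adjacent vertices can store a number indefinitely, because noiseless updates only copy it back and forth up to a scalar. We attach order $k^3$ such pairs to a vertex $i$ through a shallow hierarchy. Their initial values then prescribe what $i$ sees at almost all of its future updates. This control hides the edge $\{i,j\}$ until four updates of $i$ and $j$ occur within time about $1/k$. The local algorithm uses exactly those events.

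### 1.2 Related work

**Learning from dynamics.** Bresler et al. (2018) introduced structure learning from Glauber dynamics, and Gaitonde et al. (2025) developed update-pattern tests for higher-order models. From Shen et al. (2026) we take the estimation of scales from the pattern $i,i$ and the treatment of neighbor updates as contamination. Our exhaustive variant uses the dueling search of Misra et al. (2020) and Tirukkonda & Dasarathy (2026).

The proof of Theorem 1.3 uses the fixed-start design bounds of Anonymous (2026), which follow the strategy of Simchowitz et al. (2018). We add a covering of initial states and an offset inequality in the style of Liang et al. (2015).

**Order of quantifiers.** The distinction between "for each" and "for all" guarantees is standard in compressed sensing (Gilbert et al., 2007). Adversaries who see the randomness appear in streaming (Ajtai et al., 2022), and anticipating initial conditions appear in stochastic analysis (Ocone & Pardoux, 1989). Our generic-rank argument is in the spirit of structural controllability (Lin, 1974). Large motions that are invisible at chosen outputs resemble zero-dynamics attacks (Pasqualetti et al., 2013). We know of no earlier treatment of Problem 1.

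**Comparison of guarantees.** Table 1 lists the bounds that do not depend on conditioning or on the size of $z$.

Table 1: Observation times, with logarithmic factors omitted.

| Method | Time | Computation | Initial states |
|---|---|---|---|
| Shen et al. | $k^3\alpha^{-5}$ | Polynomial | Each |
| Tirukkonda & Dasarathy | $k^4\alpha^{-2}$ | Exhaustive | Each |
| Anonymous: local, OLS | $\min\{k^2,d\}\alpha^{-2}$ | Polynomial | Each |
| Anonymous: subset | $k\alpha^{-2}$ | Exhaustive | Each |
| This work: local | $\min\{k^3\alpha^{-10},k^4\alpha^{-6}\}$ | Polynomial | All |
| This work: search | $\min\{k^4\alpha^{-4},k^5\alpha^{-2}\}$ | Exhaustive | All |
| This work: OLS | $d\alpha^{-2}$ | Polynomial | All |
| This work: lower bound | $\min\{k^3,d\}$ | Any | All |

## 2 TECHNICAL OVERVIEW

### 2.1 Lower bound

Suppose $\Theta$ has unit diagonal and no edge $\{i,j\}$. Form $\Theta'$ by adding this edge with weight $\theta$ and by raising the weights from $i$ to half of its neighbors, a set $A$, by a tiny amount $\eta$. Do the same at $j$. The two conditional means at $i$ differ by

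$$\theta x_j+\eta\sum_{v\in A}x_v.\tag{2}$$

We want (2) to be negligible whenever $i$ updates. The initial state gives two ways to arrange this.

First, it can set the sum over $A$ to a value of order $1/\eta$, while the other half of the neighbors cancels the effect on $x_i$. This sum changes only when a neighbor updates, so we must accept one value for each cluster of $i$-updates within time about $1/k$.

Second, it can prevent $x_j$ from moving during such a cluster. This works if the neighbors of $j$ have had time to update since the previous $j$-update.

Both methods fail only when two close $i$-updates meet two close $j$-updates, which happens at rate about $k^{-3}$. Most of the proof shows that the required linear constraints on $z$ are independent, in a fixed model with $O(k^3)$ vertices and edges of constant strength.

### 2.2 Local algorithm

Consider alternating updates $i,j,i,j,\dots$ during which no other neighbor of $i$ or $j$ moves. Let $D_n$ be the change at the $n$th update and put $\theta=\Theta_{ij}$. Subtracting two instances of (1) gives

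$$D_n=-\theta D_{n-1}+\xi_n-\xi_{n-2},\qquad n\ge3.\tag{3}$$

The initial state may make $D_2$ an arbitrary function of the noise. If it makes $D_2=0$, then $D_3$ does not involve $\theta$. The pattern $i,i,j,i$ of earlier work has the same weakness.

A fourth alternating update removes the problem. On an edge, $D_4+\theta D_3$ is pure noise of variance $2$, whatever $D_3$ is. On a nonedge, both $D_3$ and $D_4$ are pure noise, and $D_4+tD_3$ has variance $2(1+t^2)$. We therefore test whether some slope bounded away from zero fits as well as pure noise would. A fifth update makes the gap linear in the slope.

### 2.3 Least-squares algorithm

Initial states cannot be covered directly, since they are unbounded. However, $z$ enters the analysis in a direction $v$ only through a vector that is bilinear in $(z,v)$. A sign-pattern bound covers the bounded part of this family with $\exp(\widetilde O(d))$ points, and rescaling $v$ handles the rest. Dense regression already pays this price to cover the directions.

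## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. It has not been independently refereed.

## REPRODUCIBILITY STATEMENT

The appendices prove Theorems 1.1–1.3. Appendix A states the external results used, apart from elementary probability inequalities.

## REFERENCES

M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. Woodruff, and S. Zhou. The white-box adversarial data stream model. *PODS*, 2022.

N. Alon and E. Scheinerman. Degrees of freedom versus dimension for containment orders. *Order*, 5, 1988.

Anonymous. Improved rates of learning Gaussian graphical models from Glauber dynamics. Submission to ICLR 2027, 2026.

G. Bresler, D. Gamarnik, and D. Shah. Learning graphical models from the Glauber dynamics. *IEEE Trans. Inf. Theory*, 64, 2018.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

J. Gaitonde, A. Moitra, and E. Mossel. Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics. *STOC*, 2025.

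A. Gilbert, M. Strauss, J. Tropp, and R. Vershynin. One sketch for all: Fast algorithms for compressed sensing. *STOC*, 2007.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

C.-T. Lin. Structural controllability. *IEEE Trans. Autom. Control*, 19, 1974.

S. Misra, M. Vuffray, and A. Lokhov. Information theoretic optimal learning of Gaussian graphical models. *COLT*, 2020.

D. Ocone and É. Pardoux. A generalized Itô–Ventzell formula. Application to a class of anticipating stochastic differential equations. *Ann. Inst. H. Poincaré Probab. Statist.*, 25, 1989.

F. Pasqualetti, F. Dörfler, and F. Bullo. Attack detection and identification in cyber-physical systems. *IEEE Trans. Autom. Control*, 58, 2013.

E. Shen, T. Wu, M. Majid, and A. Moitra. Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230, 2026.

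M. Simchowitz, H. Mania, S. Tu, M. Jordan, and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. *COLT*, 2018.

V. Tirukkonda and G. Dasarathy. Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics. arXiv:2607.18559, 2026.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

## A PRELIMINARIES

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. We assume $d\ge2$, $0<\alpha<1$, and $0<\delta\le1/4$. Trajectories are right-continuous, and $N(i)$ is the neighborhood of $i$. The *jump* of an update is its new value minus its old value.

A trajectory is *noiseless* if all its innovations are zero. Since (1) is linear, adding a noiseless trajectory with the same clocks changes the initial state and preserves the seed.

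Our algorithms are invariant under positive rescaling of coordinates. Multiplying $x_u$ by $\sqrt{\Theta_{uu}}$ preserves the seed, the graph, and the edge strengths. We therefore assume $\Theta_{uu}=1$ throughout.

**Fact A.1** (Uniform convergence; Devroye & Lugosi, 2001, Chapters 3–4). *For a class of sets of bounded VC dimension, the empirical law of $n\ge C\varepsilon^{-2}\log(2/\delta)$ independent samples is within $\varepsilon$ of their common law on every set in the class, with probability at least $1-\delta$.*

We apply this to the slabs $\{y:|\langle h,y\rangle|\le1\}$ in dimension at most five.

**Fact A.2** (Sign patterns; Warren, 1968; Alon & Scheinerman, 1988). *Any $n\ge m$ real polynomials of degree at most two in $m$ variables have at most $(Cn/m)^m$ sign patterns in $\{-,0,+\}^n$.*

For a target $i$, put $q=2\lfloor T/4\rfloor$. Let $X(z)\in\mathbb R^{q\times(d-1)}$ list the other coordinates at the first $q$ updates of $i$, continuing the trajectory beyond $T$ if necessary. Put
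$$B=\int_0^1e^{-2t\Theta_{-i,-i}}\,dt\preceq I,\qquad \|v\|_B^2=v^\top Bv.$$

**Fact A.3** (Design bounds; Anonymous, 2026, Fact D.7 and equations (75), (79), (80), (93)). *Let $T\ge8$.*

*(a) Every diagonal entry of $B^{-1}$ is at most $3$. Hence $|v_j|\le\sqrt3\,\|v\|_B$.*

*(b) There is an event of clocks, not depending on $z$, of probability at least $1-(Cdq)^{Cd}e^{-cq}$. For $\sigma$ in this event, every target, and every fixed $z$ and $v$,*
$$\mathbb P\{\|X(z)v\|^2<cq\|v\|_B^2\mid\sigma\}\le e^{-cq}.$$

*(c) With probability at least $1-\delta/5-de^{-T/8}$, every target has $q$ updates by time $T$ and satisfies $\|X(0)\|_F^2\le5d^2T^2/\delta$.*

Fact A.3 is used only for Theorem 1.3.

## B ALGORITHM PSEUDOCODE

Fix a pattern length $p\in\{4,5\}$. Put $\gamma=\alpha^2$ if $p=4$ and $\gamma=\alpha$ if $p=5$. Let $\pi_0=\mathbb P\{|\mathcal N(0,1)|\le1\}$ and $\varepsilon=c_1\gamma$. The constants $c_0,c_1$ are chosen in Lemma D.2.

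Divide time into consecutive windows of length $u$. For a pair $i<j$, the *word* of a window is its complete sequence of $i$- and $j$-labels. Let $W_4=ijij$ and $W_5=ijiji$.

**Algorithm 1** Slope test for the pair $i,j$ on a family $\mathcal W$ of windows

1. Let $s_i$ be the empirical $\pi_0$-quantile of the absolute second jump over windows in $\mathcal W$ with word $ii$. Define $s_j$ from the word $jj$. If one of the words $ii,jj,W_p$ is absent, or $s_is_j=0$, report an edge and stop.
2. In each window with word $W_p$, divide the $i$-jumps by $s_i$ and the $j$-jumps by $s_j$, obtaining $\widehat D_1,\dots,\widehat D_p$.
3. Call slopes $t,t'$ admissible if $|t|\ge\alpha/2$ and $t'/t\ge3/4$. Set
$$L=\begin{cases}\widehat D_4+t\widehat D_3,&p=4,\\[2pt] \big[\widehat D_4+t\widehat D_3+\operatorname{sign}(t)(\widehat D_5+t'\widehat D_4)\big]/\sqrt2,&p=5.\end{cases}$$
4. Report an edge if some admissible slopes give $|L|\le1$ in at least a fraction $\pi_0-c_0\gamma$ of these windows. Otherwise report a nonedge.

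**Algorithm 2** Local structure learning

Set $u=\varepsilon/(4k)$. For each pair, run Algorithm 1 on all windows.

**Algorithm 3** Structure learning by search

Set $u=1/k$. For each pair and each $S\subseteq[d]\setminus\{i,j\}$, let $\mathcal W_S$ be the windows in which no vertex of $S$ updates. Declare a nonedge exactly when there is a set $S$ of size at most $2k$ such that Algorithm 1 reports a nonedge on $\mathcal W_{S\cup S'}$ for every $S'$ of size at most $2k$.

**Algorithm 4** Nodewise OLS (Anonymous, 2026)

For each $i$, regress its first $q$ new values on $X(z)$ without an intercept, obtaining coefficients $\widehat\beta_{ij}$. Return the pairs with $\widehat\beta_{ij}\widehat\beta_{ji}>\alpha^2/4$.

**Computational complexity.** For each sign of $t$, step 4 of Algorithm 1 maximizes a count over an arrangement of lines in the $(t,t')$-plane, with two lines per window. Thus Algorithms 1, 2, and 4 use polynomially many arithmetic operations. Algorithm 3 makes $d^{O(k)}$ calls to Algorithm 1.

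## C PROOF OF THE LOWER BOUND

Set
$$K=\big\lfloor\min\{k/3,(d/18)^{1/3}\}\big\rfloor,\qquad \tau=\frac{\log^2K}{K},\qquad T=\frac{K^3}{\log^{11}K}.$$
Since $K^3\asymp m$, it suffices to prove Theorem 1.1 at this horizon for large $K$.

### C.1 The two models

We build a separate component around each *root* $o\in\{i,j\}$.

- The root has $2K$ *heads*, divided into groups $A_o$ and $B_o$ of size $K$. The root and its heads form a clique.
- Each head has $K$ *relays* of its own and forms a clique with them.
- Each relay has $K$ *cells* of its own. A cell is a pair $(a,b)$ of adjacent vertices. The relay forms a clique with the $a$-vertices of its cells.

This uses at most $18K^3$ vertices and has maximum degree $3K$. The remaining vertices are isolated.

Let $\Theta$ have unit diagonal. Give the edge inside cell $e$ the weight $\rho_e$. Give all head–relay and relay–$a$ edges the weight $w$, and all other edges the weight $\kappa$. Choose $\kappa$, $w$, and the $\rho_e$ algebraically independent over $\mathbb Q$ and within $1/(100K)$ of $1/4$.

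For $0<\eta<1/(100K)$, obtain $\Theta'$ by setting $\Theta'_{ij}=\Theta'_{ji}=1/4$ and adding $\eta$ to the weight between each root $o$ and each head in $A_o$.

Each of the two graphs is an edge-disjoint union of cliques, with every vertex in at most two of them. Its adjacency matrix is therefore $\succeq-2I$. If all weights were $1/4$, the precision would be $\succeq I/2$. The deviations from $1/4$ have absolute row sums at most $0.05$. Hence $\Theta,\Theta'\succeq I/4$, and both are $(1/5,k)$-sparse.

### C.2 Regular clocks

Give every nonroot vertex an auxiliary independent rate-one clock on $[-5,0)$. These clocks serve only to construct $z$.

The *gap* of an update is the open interval since the previous update of the same vertex, or since time $-5$ if there is none. An update is *quick* if its gap is shorter than $\tau$, and *spaced* if its gap has length at least one. An update of the $a$-vertex of a cell is *productive* if it is spaced and $b$ updates during the preceding unit of time. A time is *crowded* if at least two root updates lie within $4\tau$ of it.

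**Lemma C.1** (Regular clocks). *There is a universal $c_2>0$ such that, with probability $1-o(1)$ as $K\to\infty$, the following hold.*

*(R1) Let $I\subseteq[-4,T]$ be any interval of length $\ell\in[\tau,1]$. In each group of heads, and among the relays of each head, at least $c_2K\ell$ vertices have a spaced update in $I$. At least $c_2K\ell$ cells of each relay have a productive update in $I$.*

*(R2) No interval of length $10\tau$ contains four root updates.*

*(R3) An interval of length $10\tau$ with at least two root updates contains at most one quick head update. If it contains one, it contains no quick update of a relay of that head.*

*(R4) Each head has at most $CK$ updates at crowded times, and at most $C\log K$ of them are quick.*

*(R5) For every $\ell\in[\tau,1]$, at most $2T\ell\log^2K$ root updates have a gap length $g$ with $\min\{1,g/2\}\le\ell$.*

*Proof.* For (R1), fix an interval of length $\ell\le1$. A vertex has a spaced update there with probability $e^{-1}\ell$. A cell has a productive update with probability $e^{-1}(1-e^{-1})\ell$. These events are independent across the $K$ members of a family. Apply Chernoff's bound to all families and all open intervals with endpoints in $(\tau/4)\mathbb Z$ and length in $[\tau/2,1]$. There are $\operatorname{poly}(K)$ cases, each failing with probability at most $e^{-c\log^2K}$. Every $I$ contains such an interval of at least half its length.

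For (R2) and (R3), use $O(T/\tau)$ intervals of length $20\tau$ such that each relevant interval of length $10\tau$ lies in one of them. Then (R2) fails with probability $O(T\tau^3)=o(1)$.

In one of these intervals, two root updates occur with probability $O(\tau^2)$. A given vertex has a quick update with probability $O(\tau^2)$, and two quick updates with probability $O(\tau^3)$. There are $O(K^2)$ pairs consisting of two heads, or of a head and one of its relays. So (R3) fails with probability
$$O\big(T\tau(K^2\tau^4+K\tau^3)\big)=O(1/\log K).$$

For (R4), fix a head and divide time into slots of length $\tau$. A slot contains a crowded update of this head with probability $O(\tau^3)$, and a crowded quick update with probability $O(\tau^4)$. Each kind of event is independent across slots whose indices agree modulo ten. Within one residue class, the two counts have means $O(T\tau^2)=o(K)$ and $O(T\tau^3)=o(1)$.

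A sum of independent indicators with mean $\mu$ is at least $x$ with probability at most $(e\mu/x)^x$. Taking $x=K$ and $x=\log K$, respectively, permits a union bound over heads and residue classes. Each slot contains at most one non-quick update of the head and, under (R3), at most one crowded quick update. This proves (R4).

For (R5), the count has expectation at most $4T\ell$. Apply Markov's inequality with threshold $T\ell\log^2K$ at the $O(\log K)$ dyadic values of $\ell$, and round other values upward. $\square$

Call the clocks *regular* if (R1)–(R5) hold. In Sections C.3 and C.4 we fix regular clocks and one root $o$, and work under $\Theta$. Write $A=A_o$, $B=B_o$, and $S_A=\sum_{v\in A}x_v$, with $S_B$ defined likewise.

### C.3 Assigning a cell to each constraint

Divide the updates of $o$ into *clusters*, the maximal runs in which consecutive updates are at most $2\tau$ apart. Let $t_n^-\le t_n^+$ be the first and last times in cluster $n$. By (R2), $t_n^+-t_n^-\le4\tau$. Let $g_n>2\tau$ be the gap length of its first update, and put $\ell_n=\min\{1,g_n/2\}$.

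A head update is *stale* if none of that head's relays updates in its gap. By (R1), every stale update after time $-3$ is quick. If cluster $n$ has more than one update, (R3) therefore allows at most one stale update in $[t_n^--\tau,t_n^+]$.

If there is a stale update in $(t_n^-,t_n^+)$ whose gap begins before $t_n^-$, let $s_n$ be the beginning of that gap. Otherwise let $s_n=t_n^-$. Put $J_n=(s_n,t_n^+]$, which is empty for a cluster with one update. Then $s_n\ge t_n^--\tau$, all times in $J_n$ are crowded, and

$$\text{a stale update in }J_n\text{ occurs after }t_n^-\text{ and has its gap inside }J_n.\tag{4}$$

We will prescribe the following linear functionals of a noiseless trajectory, called *demands*. Each has a time set and a set of heads that own it.

| Demand | Time set | Owners |
|---|---|---|
| $S_A(s_n)$ | $(s_n-\ell_n,s_n]$ | $A$ |
| $S_B(s_n)$ | $(s_n-\ell_n,s_n]$ | $B$ |
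| Jump of a non-stale update of a head $v$ at $t\in J_n$ | $\{t\}$ | $\{v\}$ |

For $n\ge2$ we have $s_n-\ell_n\ge t_n^--\tau-g_n/2\ge t_{n-1}^+$. Thus, within each of the groups $A$ and $B$, the time sets are pairwise disjoint.

For a cell $e=(a,b)$ with relay $r$ and head $v$, define four counters. At time $-5$, set $\nu_a=\nu_b=0$ and $\nu_r=\nu_v=-\infty$. At updates of the respective vertices, set

$$\nu_a\leftarrow\nu_b+1,\qquad \nu_b\leftarrow\nu_a+1,\qquad \nu_r\leftarrow\nu_a,\qquad \nu_v\leftarrow\nu_r.\tag{5}$$

Each cell has its own counters, written $\nu^e$ when needed. They are nondecreasing, because $|\nu_a-\nu_b|\le1$ at all times.

Say that $e$ *advances* at a vertex when the corresponding counter strictly increases. A cell is *eligible* for a demand if its head is an owner and it advances at that head during the demand's time set.

**Lemma C.2** (Distinct eligible cells). *The demands can be assigned distinct eligible cells.*

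*Proof.* A productive update advances its cell at $a$. A relay update advances each of that relay's cells that advanced at $a$ during its gap. Likewise, a head update advances each of that head's cells that advanced at a relay during its gap.

Applying (R1) once, twice, and three times gives the following counts for an interval of length $\ell\in[\tau,1]$.

- Inside $[-4,T]$, at least $c_2K\ell$ cells of each relay advance at their $a$-vertices.
- Inside $[-3,T]$, at least $c_2^2K^2\ell$ cells of each head advance at their relays.
- Inside $[-2,T]$, at least $c_2^3K^3\ell$ cells of each group advance at their heads.

We assign cells greedily in three stages.

First take the jump demands at quick updates. Such an update is not stale, so one of its relays updates in its gap. By (R3), this relay update is not quick. Hence at least $c_2K\tau=c_2\log^2K$ cells are eligible. By (R4), the head has only $O(\log K)$ such demands.

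Next take the remaining jump demands. Each has at least $c_2^2K^2\tau=c_2^2K\log^2K$ eligible cells. By (R4), its head has only $O(K)$ jump demands in total.

Finally, take the sum demands of each group in increasing order of $\ell_n$. The current demand has at least $c_2^3K^3\ell_n$ eligible cells. By (R4) and (R5), the number of cells already used in its group is at most
$$CK^2+2T\ell_n\log^2K=o(K^3\ell_n),$$
uniformly for $\ell_n\ge\tau$. For large $K$, an unused eligible cell exists at every step. $\square$

### C.4 Control through the initial state

**Lemma C.3** (Independence of the demands). *Any real values of the demands are attained by a noiseless trajectory that is supported on the component of $o$ and has $x_o(0)=0$. The trajectory can be chosen linearly in these values.*

*Proof.* For each assigned cell $e$, run the noiseless dynamics from time $-5$, starting with both vertices of $e$ equal to one and all others zero. The root has no clock before time zero, so $x_o(0)=0$.

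Form the $N\times N$ matrix $G$ whose rows are the demands and whose columns are their values on these trajectories. With the clocks fixed, $\det G$ is an integer polynomial in $\kappa$, $w$, and the $\rho_e$. By algebraic independence, it suffices to show that this polynomial is nonzero.

Set $\kappa=0$, which disconnects the heads from one another and from the root, and expand in $w$. Consider the column of $e=(a,b)$, with relay $r$ and head $v$. Put $\lambda_e=-\rho_e$, and interpret $\lambda_e^{-\infty}$ as zero. All vertices outside $e$ are $O(w)$, so the relays other than $r$ are $O(w^2)$. Comparing (1) with (5) gives
$$x_a(t)=\lambda_e^{\nu_a^e(t)}+O(w),\qquad x_r(t)=-w\lambda_e^{\nu_r^e(t)}+O(w^2),\qquad x_v(t)=w^2\lambda_e^{\nu_v^e(t)}+O(w^3).$$
All other heads are zero. Hence the coefficient of $w^{2N}$ in $\det G$ is a determinant whose column $e$ depends only on $\lambda_e$.

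Let $m_e$ be the value of $\nu_v^e$ at the right endpoint of the time set of the demand assigned to $e$. It is finite by eligibility. By multilinearity, the coefficient of $w^{2N}\prod_e\lambda_e^{m_e}$ is $\det G_0$, where column $e$ of $G_0$ evaluates the demands on
$$x_v(t)=\mathbf 1\{\nu_v^e(t)=m_e\},$$
with all other heads zero.

By eligibility and monotonicity, this indicator vanishes before the time set of its own demand and equals one at the right endpoint. Its own demand therefore has value one. Earlier demands in the same group, and all demands in the other group, have value zero. When ordered by group and then by time, $G_0$ is triangular with unit diagonal. $\square$

**Lemma C.4** (Two controls). *Each of the following is achieved by a noiseless trajectory supported on the component of $o$, depending linearly on the prescribed numbers.*

*(a) The jumps of $x_o$ at the times $t_n^-$ take prescribed values.*

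*(b) $x_o$ vanishes on $[0,T]$, and $S_A$ takes a prescribed value $y_n$ at every update in cluster $n$.*

*Proof.* In both parts, use Lemma C.3 to set all jump demands to zero. The only head that can then move during $J_n$ is the one making a stale update, if there is such an update. By (4), no other head moves during its gap, and by staleness none of its relays does. Subtracting the equations for this head's two consecutive updates shows that

$$\text{its jump}=-\kappa\times(\text{the change in }x_o\text{ during its gap}).\tag{6}$$

For (a), prescribe $S_A(s_n)=y_n$ and $S_B(s_n)=0$. By (4), no head moves in $(s_n,t_n^-]$, so $x_o(t_n^-)=-\kappa y_n$. By (6), all values of $x_o$ during the cluster are linear functions of $y_n$ and of the value of $x_o$ before the cluster. Since $x_o(0)=0$, induction shows that the latter is a linear function of $y_1,\dots,y_{n-1}$. The map from $(y_n)$ to the jumps at $(t_n^-)$ is thus triangular with diagonal $-\kappa$, and is invertible.

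For (b), prescribe $S_A(s_n)=y_n$ and $S_B(s_n)=-y_n$, and proceed through the updates in time order. While $x_o$ has remained zero, (6) shows that no head has moved within any $J_n$. The next root update therefore gives $x_o=-\kappa(S_A+S_B)=0$. So $x_o$ vanishes throughout, and $S_A$ is constant on each $[s_n,t_n^+]$. $\square$

### C.5 Coupling the trajectories

*Proof of Theorem 1.1.* Draw the seed $\omega=(\sigma,\xi)$ and the auxiliary clocks. Suppose first that the clocks are regular.

Call an update of one root *trapped* if it lies between two updates in the same cluster of the other root. A trapped update is the first in its own cluster. Otherwise it, its predecessor, and the two surrounding updates would violate (R2).

Start with the $\Theta$-trajectory from zero driven by $\xi$. Apply Lemma C.4(a) in both components to cancel the jumps at all trapped updates. The result is a $\Theta$-trajectory $x^{(1)}$ driven by $\xi$. In it, $x_j^{(1)}$ is constant over each cluster of $i$, and $x_i^{(1)}$ is constant over each cluster of $j$.

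Now apply Lemma C.4(b) in both components. This gives a noiseless trajectory $x^{(2)}$ in which both roots vanish and
$$S^{(2)}_{A_i}=-\tfrac14x_j^{(1)}\ \text{ at every update of }i,\qquad S^{(2)}_{A_j}=-\tfrac14x_i^{(1)}\ \text{ at every update of }j.$$
Both trajectories are linear in $\xi$ and do not depend on $\eta$. Put $x=x^{(1)}+\eta^{-1}x^{(2)}$ and $z=x(0)$. Then $x=\mathcal X(\Theta,z,\omega)$.

The same path is a $\Theta'$-trajectory if the innovation at an update of $u$ at time $t$ is replaced by
$$\xi'=\xi+\big((\Theta'-\Theta)x(t-)\big)_u.$$
At an update of $i$, the added term is
$$\tfrac14x_j^{(1)}+S_{A_i}^{(2)}+\eta S_{A_i}^{(1)}=\eta S_{A_i}^{(1)}.$$
At an update of a head in $A_i$, it is $\eta x_i^{(1)}$. The component of $j$ is symmetric, and all other added terms vanish. Consequently
$$\xi'=(I+\eta M)\xi,$$
where $M$ is a finite matrix determined by the clocks and not depending on $\eta$.

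For clocks that are not regular, set $z=0$ and $M=0$. The construction depends on the clocks only through countably many combinatorial cases, so it can be chosen measurably.

Given all clocks, $\xi'$ is centered Gaussian with covariance $(I+\eta M)(I+\eta M)^\top$. As $\eta\to0$, this law tends to the standard Gaussian law in total variation. By dominated convergence, we can fix $\eta$, depending only on $K$, so that the law of $(\sigma,\xi')$ is within $0.005$ of the law of a seed.

A maximal coupling now gives a seed $\omega'$ that equals $(\sigma,\xi')$ with probability at least $0.995$. For large $K$, the clocks are regular with probability at least $0.995$. On both events the two trajectories coincide. $\square$

## D PROOF OF THE LOCAL STRUCTURE-LEARNING GUARANTEE

Fix a pair $i<j$. Put $\theta=\Theta_{ij}$ and $S^*=(N(i)\cup N(j))\setminus\{i,j\}$, so that $|S^*|\le2k$. A window is *clean* if no vertex of $S^*$ updates in it. Its *noise vector* lists the innovations at its $i$- and $j$-updates.

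### D.1 A deterministic guarantee

**Definition D.1** (Typical family). A family of windows is *typical* if, for each of the words $ii$, $jj$, and $W_p$:

- it contains windows with that word;
- at most a fraction $\varepsilon$ of them are unclean;
- the empirical law of their noise vectors is within $\varepsilon$ of the standard Gaussian law on every slab.

Typicality depends only on $\Theta$ and the seed.

**Lemma D.2** (Correctness for all initial states). *For suitable universal $c_0,c_1>0$, Algorithm 1 is correct on a typical family for every $z\in\mathbb R^d$.*

*Proof.* Suppose a statistic equals $\langle h,\xi\rangle$ on all clean windows with a given word. By typicality, the fraction of windows with that word in which its absolute value is at most one is within $2\varepsilon$ of
$$\psi(\|h\|^2),\qquad\text{where }\psi(V)=\mathbb P\{|\mathcal N(0,V)|\le1\}.$$
This holds even if $h$ depends on the data and on $z$. The function $\psi$ is decreasing, $\psi(1)=\pi_0$, and $\psi'$ is bounded and bounded away from zero on $[1/2,2]$.

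On a clean window with word $ii$ or $jj$, the second jump is $\xi_2-\xi_1$. Applying the preceding observation to its multiples shows that $a=\sqrt2/s_i$ and $b=\sqrt2/s_j$ are both $1+O(\varepsilon)$.

Put $Z_n=(\xi_n-\xi_{n-2})/\sqrt2$. Under the standard Gaussian law these have unit variance, $Z_4$ is independent of $(Z_3,Z_5)$, and $\operatorname{Cov}(Z_3,Z_5)=-1/2$.

*Edges.* The slopes $t=\theta s_i/s_j$ and $t'=\theta s_j/s_i$ are admissible when $c_1$ is small. By (3), on clean windows they give
$$L=bZ_4\quad(p=4),\qquad L=\frac{bZ_4+\operatorname{sign}(t)\,aZ_5}{\sqrt2}\quad(p=5).$$
In both cases $\|h\|^2=1+O(\varepsilon)$. The fraction in step 4 is therefore at least $\pi_0-C\varepsilon$.

*Nonedges.* By (3), clean windows have $\widehat D_3=aZ_3$ and $\widehat D_4=bZ_4$, and also $\widehat D_5=aZ_5$ when $p=5$. Take any admissible slopes. For $p=4$,
$$\|h\|^2=b^2+t^2a^2\ge(1-C\varepsilon)(1+\alpha^2/4).$$
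For $p=5$, the slopes have the same sign and $|t'|\ge3|t|/4$, so
$$\|h\|^2=\frac{a^2(1-|t|+t^2)+b^2(1+|t'|)^2}{2}\ge(1-C\varepsilon)\Big(1+\frac{|t|}4\Big).$$
In both cases $\|h\|^2\ge(1-C\varepsilon)(1+\gamma/8)$. For a universal $c_0>0$, the fraction in step 4 is then at most $\pi_0-2c_0\gamma+C\varepsilon$.

Choosing $c_1$ so that $C\varepsilon<c_0\gamma$ separates the two cases. $\square$

### D.2 Concentration and graph recovery

*Proof of Theorem 1.2.* A window has a specified word of length $p'$ with probability $e^{-2u}u^{p'}/p'!$. Since $u\le1$, this is at least $cu^p$ for each of our three words. Given the clocks, the noise vectors of distinct windows are independent standard Gaussians.

In Algorithm 2, given the clocks of $i$ and $j$, windows are unclean independently, each with probability at most $2ku=\varepsilon/2$. Take
$$T\ge Cu^{1-p}\varepsilon^{-2}\log(d/\delta)\asymp k^{p-1}\gamma^{-p-1}\log(d/\delta).$$
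Chernoff's bound gives at least $C'\varepsilon^{-2}\log(d/\delta)$ windows of each word, where $C'$ grows with $C$. Hoeffding's inequality bounds the unclean fraction, and Fact A.1 controls the slabs. By a union bound, with probability at least $1-\delta$ the family of all windows is typical for every pair. Lemma D.2 then gives recovery for every $z$. The choices $p=4$ and $p=5$ give $k^3\alpha^{-10}$ and $k^4\alpha^{-6}$.

In Algorithm 3, let $|S|\le2k$. A window belongs to $\mathcal W_{S^*\cup S}$ with probability at least $e^{-4}$, independently of its word. All windows in this family are clean. There are $d^{O(k)}$ choices of the pair and of $S$. The same argument makes all these families typical, with probability at least $1-\delta$, when
$$T\ge Ck^{p-1}\varepsilon^{-2}\cdot k\log(d/\delta).$$
On this event, fix any $z$. For a nonedge, the choice $S=S^*$ passes against every $S'$. For an edge, every $S$ fails against $S'=S^*$. The choices $p=4$ and $p=5$ give $k^4\alpha^{-4}$ and $k^5\alpha^{-2}$. $\square$

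## E ORDINARY LEAST SQUARES FOR ALL INITIAL STATES

Fix a target $i$, and let $\xi\in\mathbb R^q$ list its retained innovations. By linearity,
$$X(z)=X(0)+\bar X(z),$$
where $\bar X$ is a linear map determined by the clocks. With $B$ as in Appendix A, set
$$r=\alpha/8,\qquad H=3dT/\sqrt\delta,\qquad R=4dH,$$
$$\mathcal P=\{(z,v):\|v\|_B\le r,\ \|\bar X(z)v\|\le R\}.$$
Call a pair in $\mathcal P$ *extreme* if at least one of the two inequalities is an equality.

**Lemma E.1** (Simultaneous regression bounds). *Let $\Lambda=Cd\log(dT/(\alpha\delta))$ and suppose $q\ge C'\Lambda$, for sufficiently large universal $C,C'$. With probability at least $1-\delta$, all retained updates occur by time $T$, and the following holds for every target and every $(z,v)\in\mathcal P$. The vector $y=X(z)v$ satisfies*

$$\langle y,\xi\rangle\le\tfrac12\|y\|^2+\Lambda+2.\tag{7}$$

*If the pair is extreme, then also*

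$$\|y\|^2\ge cqr^2-1.\tag{8}$$

*Proof.* Condition on the clocks. By Fact A.3(a), $\|v\|\le d$ on $\mathcal P$. The map $(z,v)\mapsto(\bar X(z)v,v)$ therefore sends $\mathcal P$ into $[-R,R]^{q+d-1}$. Its coordinates are polynomials of degree at most two in $2d-1$ variables.

Partition this box into half-open cubes of side $h=r/(4R^2)$. The cube containing an image point is determined by the signs of $O(qR/h)$ polynomials of degree at most two, namely the coordinates minus the grid values. By Fact A.2, the image meets at most $(CqR/h)^{2d}$ cubes.

For each of these cubes, choose a representative $(z_*,v_*)\in\mathcal P$ using only the clocks, and put $y_*=X(z_*)v_*$. Our choice of $\Lambda$ makes the total number of representatives, over all targets, at most $\delta e^{\Lambda}/10$.

For a fixed representative, each entry of $y_*$ is determined before the corresponding innovation is drawn. Iterated conditional expectation gives
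$$\mathbb E\big[\exp(\langle y_*,\xi\rangle-\tfrac12\|y_*\|^2)\mid\sigma\big]=1.$$
Apply Markov's inequality, Fact A.3(b), and a union bound. Except with probability $\delta/3$, every representative satisfies

$$\langle y_*,\xi\rangle\le\tfrac12\|y_*\|^2+\Lambda,\qquad \|y_*\|^2\ge cq\|v_*\|_B^2.\tag{9}$$

By Fact A.3(c) and Markov's inequality, except with probability $\delta/2$, every target has its $q$ updates by time $T$ and satisfies $\|X(0)\|_F\le H$ and $\|\xi\|\le H$. Work on both events.

For a pair in $\mathcal P$ and its representative,
$$\|y\|,\|y_*\|\le2R,\qquad \|y-y_*\|\le h(\sqrt q+H\sqrt d)\le hR,\qquad \|v-v_*\|_B\le h\sqrt d\le r/2.$$
Replacing $y$ by $y_*$ thus changes each of $\|y\|^2$ and $\langle y,\xi\rangle$ by at most one. So (9) gives (7).

If $\|v\|_B=r$, then $\|v_*\|_B\ge r/2$, and (9) gives (8) after decreasing $c$. If instead $\|\bar X(z)v\|=R$, then $\|y\|\ge R-dH\ge\sqrt q$, which also gives (8). $\square$

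*Proof of Theorem 1.3.* Let $T\ge Cd\alpha^{-2}\log(2d/(\alpha\delta))$ with $C$ large. Then Lemma E.1 applies and $cqr^2>2\Lambda+5$. Work on its event, and fix any $z$ and any target.

Every $v\ne0$ has a positive multiple that forms an extreme pair with $z$. By (8), $X(z)$ has full column rank. The OLS error $\Delta$ is therefore well defined, and the normal equations give
$$\langle X(z)\Delta,\xi\rangle=\|X(z)\Delta\|^2.$$

Suppose $\|\Delta\|_B>r$. Then $(z,s\Delta)$ is extreme for some $s\in(0,1)$. The vector $y=sX(z)\Delta$ satisfies $\langle y,\xi\rangle=\|y\|^2/s\ge\|y\|^2$. Now (7) gives $\|y\|^2\le2\Lambda+4$, contradicting (8).

Hence $\|\Delta\|_B\le\alpha/8$. By Fact A.3(a), $|\widehat\beta_{ij}+\Theta_{ij}|\le\alpha/4$ for all $i\ne j$. The product $\widehat\beta_{ij}\widehat\beta_{ji}$ is then at most $\alpha^2/16$ on a nonedge and at least $9\alpha^2/16$ on an edge. Algorithm 4 returns the true graph for every initial state. $\square$
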